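# Nearly Tight Bounds for Personalized PageRank on Affinity Graphs in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) is often computed on affinity graphs. The nodes are $n$ data points, and each edge weight is a nonincreasing function, or *kernel*, of a distance. These graphs are a main motivation for the EdgePush algorithm of Wang et al., which must first read all $\Theta(n^2)$ weights.

We study single-source PPR (SSPPR) with $\ell_1$-error $\varepsilon$ and teleport probability $\alpha\le 1/2$ when only a distance oracle and the kernel are given. For metrics of constant doubling dimension and polynomial aspect ratio, we give randomized algorithms that work for every monotone kernel, however steep or discontinuous. Including preprocessing, they take time $\tilde O(n/\varepsilon^2+n/(\varepsilon\sqrt\alpha))$ for a source drawn from the degree distribution. For an arbitrary source they take time $\tilde O(n^{3/2}/(\varepsilon\sqrt\alpha))$, provided $\alpha\varepsilon^2n\ge1$.

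For the class of monotone kernels, both bounds are optimal up to logarithmic factors, whenever $\varepsilon$ is below a small constant and the bound is at most $n^2/\log^3 n$. For the Gaussian kernel at any bandwidth, we obtain time $\tilde O(n/(\alpha\varepsilon^2))$ from every source.

## 1 Introduction

The PPR value $\pi(u)$ is the probability that a random walk from a source $s$, stopped with probability $\alpha$ before each step, ends at $u$. An SSPPR query asks for the whole vector $\pi$. In label propagation [19] and related learning tasks, the graph is derived from a point set: points $x$ and $y$ are joined with weight $f(\rho(x,y))$, where $\rho$ is a metric. The Gaussian kernel $f(r)=\exp(-r^2/2\sigma^2)$ and the threshold kernel $f(r)=\mathbf 1[r\le\sigma]$ are standard choices.

Wang et al. [18] observed that such weights can be very uneven, and designed EdgePush to exploit this. For a source drawn from the degree distribution, it reaches $\ell_1$-error $\varepsilon$ in expected time $O(\cos^2\varphi\cdot m/(\alpha\varepsilon))$. Here $m$ is the number of edges, and $\cos^2\varphi$ is the squared mean of the square roots of the weights, divided by the mean weight.

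**EdgePush's limitation on affinity graphs.** A Gaussian affinity graph is complete, so preprocessing alone takes $\Theta(n^2)$ time. Moreover, the weights need not be uneven. Suppose the points are Euclidean and $\sigma^2$ is their mean squared distance from the centroid. The mean of $\rho(x,y)^2$ over distinct pairs is then at most $4\sigma^2$, so Jensen's inequality gives $\cos^2\varphi\ge e^{-2}$. In that case the query bound is quadratic too.

**Our contributions.** Let $\kappa$ be the doubling dimension of the data and $L$ the number of distance scales.

- **Degree-distributed sources.** For every monotone kernel, SSPPR takes time $2^{O(\kappa)}L\cdot\tilde O(n/\varepsilon^2+n/(\varepsilon\sqrt\alpha))$ (Theorem 2). We assume no smoothness, no minimum weight and no unbalancedness.
- **One sparsifier for all kernels.** In the same time, and without evaluating any kernel, we sample a set of pairs that spectrally approximates the PageRank matrix of all monotone kernels simultaneously (Theorem 1).
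- **Arbitrary sources.** If $\alpha\varepsilon^2n\ge1$, time $2^{O(\kappa)}L\cdot n^{3/2}/(\varepsilon\sqrt\alpha)$ suffices for every monotone kernel (Theorem 3). For the Gaussian kernel, an index built in time $2^{O(\kappa)}nL$ samples an exact walk step from any node in expected time $2^{O(\kappa)}$ (Theorem 4).
- **Matching lower bounds.** In the distance-oracle model, for small $\varepsilon$ and bounds up to $n^2/\log^3n$, there are step kernels for which Theorems 2 and 3 are optimal in $n$, $\varepsilon$ and $\alpha$ up to logarithmic factors. This holds already for $\kappa\le2$ (Theorem 5).

In particular, drawing the source by degree, which [18] adopts as a simplification, changes the complexity by a factor of about $\sqrt n$ for constant $\alpha$ and $\varepsilon$.

**Table 1.** Total cost of SSPPR for $\kappa=O(1)$ and $L=O(\log n)$, in the parameter ranges above.

| Kernel | Source | Upper bound | Lower bound |
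|---|---|---|---|
| monotone, using EdgePush | by degree | $O(n^2+\cos^2\varphi\cdot\frac{m}{\alpha\varepsilon})$ | |
| monotone | by degree | $\tilde O(\frac n{\varepsilon^2}+\frac n{\varepsilon\sqrt\alpha})$ | $\tilde\Omega(\frac n{\varepsilon^2}+\frac n{\varepsilon\sqrt\alpha})$ |
| monotone | arbitrary | $\tilde O(\frac{n^{3/2}}{\varepsilon\sqrt\alpha})$ | $\tilde\Omega(\frac{n^{3/2}}{\varepsilon\sqrt\alpha})$ |
| Gaussian | arbitrary | $O(n\log n+\frac n{\alpha\varepsilon^2})$ | |

## 2 Preliminaries

**Notations.** Let $(V,\rho)$ be a metric space with $n$ points, and let $B(x,r)$ denote a closed ball. We are given $\kappa\ge1$ such that every ball is covered by $2^\kappa$ balls of half its radius. Subsets of $\mathbb R^k$ have $\kappa=O(k)$. We set $L=\Theta(\log(2\Delta))$, where the aspect ratio $\Delta$ is the largest distance divided by the smallest nonzero one.

A *monotone kernel* is a nonincreasing function $f:(0,\infty)\to[0,\infty)$. Its affinity graph has $A_{xy}=f(\rho(x,y))$ for $x\ne y$, and $A_{xx}=0$. Let $d(x)=\sum_yA_{xy}$, $D=\operatorname{diag}(d)$ and $W=\sum_xd(x)$. For SSPPR queries we assume that all degrees are positive.

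The *PageRank matrix* is $M=D-(1-\alpha)A$, and $\pi=\alpha DM^{-1}e_s$. We have $M=\sum_eM_e$, summed over unordered pairs $e=\{x,y\}$, where
$$v^\top M_ev=A_{xy}\big[(1-\alpha)(v_x-v_y)^2+\alpha(v_x^2+v_y^2)\big].\tag{1}$$
Thus $M\succeq\alpha D$ and $M\mathbf 1=\alpha d$. The matrix $M^{-1}$ is entrywise nonnegative. We write $\|v\|_M^2=v^\top Mv$.

**The computational model.** A distance query, a kernel evaluation and an arithmetic operation on reals each take unit time. We assume $\alpha,\varepsilon\in(0,1/2]$. The notation $\tilde O$ hides a fixed power of $\log(n/\varepsilon)$.

**Definition 1 (SSPPR with $\ell_1$-error).** Given $s$, return $\hat\pi$ such that $\|\hat\pi-\pi\|_1\le\varepsilon$ with probability at least $0.9$. For a *degree-distributed source*, $s$ is drawn with probability $d(s)/W$, and the success probability includes this draw.

We use three standard facts.

**Fact 1 (Monte-Carlo sampling).** The empirical distribution of the endpoints of $N$ walks has expected $\ell_1$-error at most $\sum_u\sqrt{\pi(u)/N}\le\sqrt{n/N}$. The walks take at most $N/\alpha$ steps in expectation.

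**Fact 2 (Matrix Chernoff bound [17]).** Let $X_i$ be independent random positive semidefinite $n\times n$ matrices with $\sum_i\mathbb EX_i=M$ and $X_i\preceq RM$. Then $(1-\varepsilon)M\preceq\sum_iX_i\preceq(1+\varepsilon)M$, except with probability $2n\,e^{-\varepsilon^2/(3R)}$.

**Fact 3 (Linear solver [13]).** Let $H$ be a symmetric, diagonally dominant, positive definite $n\times n$ matrix with $k$ nonzeros. In time $k\operatorname{polylog}(n)\log(1/\eta)$ one can find, with high probability, a vector $y$ with $\|y-H^{-1}b\|_H\le\eta\|H^{-1}b\|_H$.

## 3 Related Work

**PPR on explicit graphs.** LocalPush [2], EdgePush [18] and Monte-Carlo sampling [7] assume that adjacency lists are available. So do global solvers [5], whose time is nearly linear in $m$. Recent local algorithms for unweighted graphs reduce [6] or remove [14] the polynomial dependence on $1/\alpha$. They still read the edges of the nodes they process, and in a complete graph each node has $n-1$ edges.

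**Sparsifying kernel graphs.** The closest work is by Alman, Chu, Schild and Song [1]. They sparsify the Laplacian $D-A$ by sampling inside well-separated pairs, assuming that the kernel is multiplicatively Lipschitz. They also prove conditional hardness for kernels that are far from having this property. Our primitive is the same kind of sampling. The new point in Theorem 1 is that monotonicity alone suffices for the matrix $M$.

**Kernel density estimation.** The fast Gauss transform [9] evaluates Euclidean Gaussian sums with additive error. Its cost contains a logarithmic factor whose exponent grows with the dimension. Bakshi et al. [3] implement walks and sparsification through density estimation. Their method applies in high dimension, at a cost that depends on a lower bound on the kernel values. Macgregor and Sun [15] use density estimation to build sparse graphs that preserve clusters.

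**Other related work.** Our blocks form a well-separated pair decomposition [4], built from nets as in [10]. Treating small cells as cliques is familiar from algorithms for DBSCAN [8]. The quantity $\Gamma(x)$ below is a pointwise version of the expansion rate of Karger and Ruhl [11]. Sampling by leverage is due to Spielman and Srivastava [16]. Lemma 3 adapts Moser's logarithmic test function and the Hardy inequality obtained from the square root of a Green function [12]. The lower bounds use Assouad's method.

## 4 Block-based Edge Sampling

**An overview.** EdgePush sets the effort spent on an edge according to its weight. We cannot afford to read the weights. Approximate distances do not help us predict them either, since the kernel may drop to zero at any point.

Monotonicity does give one guarantee. If an edge joins two well-separated groups of points, each group is a clique whose edges are at least as heavy. This bounds the importance of the edge using only the group sizes. Sampling by these bounds gives a spectral approximation, which is not yet accurate in $\ell_1$ from a single source. We therefore resample, with higher rates where the current solution is large.

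### 4.1 A primitive operation: block sampling

Let $R_i=12\cdot2^i$ for integer $i$.

**Lemma 1 (Blocks).** In time $2^{O(\kappa)}nL$ one can build $O(L)$ nested partitions of $V$ into *cells*, and a symmetric family of *blocks*. A block of level $i$ is a product $a\times b$ of two level-$i$ cells. The following hold.

1. Every ordered pair of distinct points lies in exactly one block.
2. In a block of level $i$, every pair has $R_i<\rho(x,y)<4R_i$, and both cells have diameter less than $R_i/3$.
3. Every cell belongs to $2^{O(\kappa)}$ blocks of its level. Hence $\sum_{a\times b}(|a|+|b|)\le2^{O(\kappa)}nL$.
4. For $j\le i$, a level-$i$ cell contains at most $(4R_i/R_j)^\kappa$ level-$j$ cells. Cells below the bottom level are singletons.

For $e=\{x,y\}$ with $(x,y)\in a\times b$, define
$$q_e=\min(|a|,|b|),\qquad \tau_e=\frac8{q_e}+\frac8{\alpha q_e^2},\qquad p^0_e=\min(1,\tau_e/\varepsilon^2).$$
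None of these depends on the kernel.

**Lemma 2 (Leverage).** For every monotone kernel and every pair $e$, we have $M_e\preceq\tau_eM$.

Let $t(x)=\sum_{e\ni x}p_e^0$ and $T=\sum_xt(x)$. Since $\min(1,u)\le\sqrt u$, we have $p_e^0\le(8/\varepsilon^2+3/(\varepsilon\sqrt\alpha))/q_e$. The sum of $1/q_e$ over a block is $\max(|a|,|b|)$, so
$$T\le2^{O(\kappa)}L\left(\frac n{\varepsilon^2}+\frac n{\varepsilon\sqrt\alpha}\right).\tag2$$
Set $\Lambda=C\log^2(n/\varepsilon)$ for a large constant $C$.

> **Algorithm 1: BlockSample$(z)$**, for a vector $z\ge\mathbf 1$
>
> 1. Each node $x$ proposes each pair $e\ni x$ independently with probability $\min(1,\Lambda p_e^0z(x))$.
> 2. Let $p_e$ be the probability that at least one endpoint proposes $e$.
> 3. Return the proposed pairs and their values $p_e$. They define $\hat M=\sum_{e\text{ proposed}}M_e/p_e$.

For a fixed $x$, the proposal probability is constant on each block. We can therefore generate the proposals by geometric skipping. The expected time is
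$$2^{O(\kappa)}nL+O(\Lambda\langle t,z\rangle).\tag3$$

### 4.2 The BlockPPR algorithm

> **Algorithm 2: BlockPPR$(s)$**
>
> 1. Run BlockSample$(\mathbf 1)$. Let $\hat D$ be the diagonal of $\hat M$, and let $\hat W$ be its trace.
> 2. Set $J=\lceil\log_2(200n/\varepsilon^2)\rceil$ and $\theta_k=2^{J-k}/(\alpha\hat W)$ for $0\le k\le J$.
> 3. Set $\gamma=\varepsilon/(\theta_JT)$, $K=\gamma\operatorname{diag}(t)$ and $y_0=0$.
> 4. For $k=1,\dots,J$:
>    - obtain a fresh $\hat M$ from BlockSample$(\mathbf 1+\max(y_{k-1},0)/\theta_k)$;
>    - solve $(\hat M+K)y_k=e_s$ using Fact 3 with $\eta=\varepsilon/(Cn)$.
> 5. Return $\hat\pi=\alpha\hat Dy_J$.

The matrix $K$ stops the walk slightly more often at nodes that are expensive to sample. For a typical source this loses only $O(\varepsilon)$ mass. It also prevents errors in $y_{k-1}$ from inflating the cost of round $k$.

### 4.3 Sampling a walk step

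For arbitrary sources we simulate walks by rejection. Given a *majorant* $h(x,y)\ge A_{xy}$, propose $y$ with probability proportional to $h(x,y)$ and accept it with probability $A_{xy}/h(x,y)$. This produces an exact step. The expected number of trials is
$$c(x)=\frac1{d(x)}\sum_{y\ne x}h(x,y).$$

Let $r_x$ be the distance from $x$ to its nearest neighbor. For a general kernel, we take $h(x,y)=f(\max(r_x,R_i))$ when $(x,y)$ lies in a block of level $i$. With an alias table over the blocks of $x$, a trial takes constant time. Once $n$ trials have been spent at $x$, we compute its entire row and sample from that row afterwards.

## 5 Theoretical Analysis

This section states the upper bounds. All proofs are in the appendix.

### 5.1 Analysis for the BlockPPR algorithm

**Theorem 1 (One sparsifier for all kernels).** Fix $z\ge\mathbf 1$. With probability at least $1-(\varepsilon/n)^{10}$, the output of BlockSample$(z)$ satisfies
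$$(1-\varepsilon)M\preceq\hat M\preceq(1+\varepsilon)M$$
for all monotone kernels simultaneously. For $z=\mathbf 1$, the expected time and the expected number of pairs are $2^{O(\kappa)}L\cdot\tilde O(n/\varepsilon^2+n/(\varepsilon\sqrt\alpha))$.

The next lemma controls the resampling. Part (a) bounds the variance where the current iterate is large enough. Part (b) charges the remaining variance to the current error.

**Lemma 3 (Energy bounds).** Let $K$ be a nonnegative diagonal matrix, $M'=M+K$ and $g=M'^{-1}e_s$. Let $E_e=g^\top M_eg$, and let $x_e$ be an endpoint of $e$ with the larger value of $g$. Then for every $\theta>0$ and every vector $y$,
$$\text{(a)}\ \ \sum_e\frac{E_e}{\theta+g(x_e)}\le1+\ln\Big(1+\frac{g(s)}\theta\Big),\qquad\text{(b)}\ \sum_{e:\,y(x_e)<g(x_e)/2}E_e\le32\|y-g\|_{M'}^2.$$

**Theorem 2 (Degree-distributed source).** For every monotone kernel, SSPPR with $\ell_1$-error $\varepsilon$ from a degree-distributed source can be solved in total time
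$$2^{O(\kappa)}L\cdot\tilde O\left(\frac n{\varepsilon^2}+\frac n{\varepsilon\sqrt\alpha}\right).$$

### 5.2 Arbitrary sources

Define $\Gamma(x)=\max_{i\in\mathbb Z}|B(x,16R_i)|/|B(x,R_i)|$. A single node can have $\Gamma(x)=\Omega(n)$, but the average is small.

**Lemma 4 (Average growth).** We have $\sum_x\Gamma(x)\le2^{O(\kappa)}nL$.

**Theorem 3 (Arbitrary source).** Suppose $\alpha\varepsilon^2n\ge1$. For every monotone kernel and every source, SSPPR with $\ell_1$-error $\varepsilon$ can be solved in total time $2^{O(\kappa)}L\cdot n^{3/2}/(\varepsilon\sqrt\alpha)$.

For the Gaussian kernel, a distant block matters only if it contains very many points. Those points pay for a finer subdivision of the block.

**Theorem 4 (Gaussian kernel).** Let $f(r)=\exp(-r^2/2\sigma^2)$ for any $\sigma>0$. In time $2^{O(\kappa)}nL$ one can build an index that samples an exact walk step from any node in expected time $2^{O(\kappa)}$. After that, SSPPR with $\ell_1$-error $\varepsilon$ takes time $2^{O(\kappa)}n/(\alpha\varepsilon^2)$ from every source.

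## 6 Lower Bounds

**Theorem 5.** There are constants $\varepsilon_0>0$ and $n_0$ such that the following holds for $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\alpha\le1/2$. Let
$$T_1=\frac n{\varepsilon^2}+\frac n{\varepsilon\sqrt\alpha},\qquad T_2=\frac{n^{3/2}}{\varepsilon\sqrt\alpha}.$$
Consider algorithms that solve SSPPR for all monotone kernels on metrics with $\kappa\le2$ and $L=O(\log n)$.

1. If $T_1\le n^2/\log^3n$, a degree-distributed source requires $\Omega(T_1/\log n)$ distance queries.
2. If $T_2\le n^2/\log^3n$, an arbitrary source requires $\Omega(T_2/\log n)$ distance queries.

The hard kernels are step functions known to the algorithm. We use two lemmas.

**Lemma 5 (Realization).** Place the nodes at distinct leaves of a complete binary tree of height $O(\log n)$. Fix values $w_1^+\ge w_1^-\ge w_2^+\ge w_2^-\ge\dots\ge0$. Give each pair whose lowest common ancestor has height $h$ either weight $w_h^+$ or weight $w_h^-$, arbitrarily. The result is an affinity graph with $\kappa\le2$ and $L=O(\log n)$. Its kernel does not depend on the choices, and a distance query reveals only the choice for the queried pair.

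**Lemma 6 (Hidden comparisons).** Consider $G$ pairs of equal-sized sets of bits. In each pair, one set is *favored*, chosen uniformly and independently. The bits are then independent, with mean $p(1+\delta)$ in favored sets and mean $p$ elsewhere, where $p\le1/3$ and $\delta\le1$. There is a constant $c>0$ such that an algorithm reading at most $cG/(p\delta^2)$ bits identifies $90\%$ of the favored sets with probability less than $0.6$.

## 7 Conclusion

We have determined, up to logarithmic factors and in the ranges of Theorem 5, the complexity of SSPPR with $\ell_1$-error for monotone kernels on metrics of constant doubling dimension and polynomial aspect ratio. The bounds do not depend on how unbalanced the weights are.

Our running times are exponential in $\kappa$, and we do not treat normalized additive error. The lower bounds concern general metrics given by an oracle, so Euclidean coordinates or smooth kernels may allow faster algorithms.

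## References

[1] J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.

[2] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[3] A. Bakshi, P. Indyk, P. Kacham, S. Silwal, S. Zhou. Subquadratic algorithms for kernel matrices via kernel density estimation. ICLR 2023.

[4] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J. ACM, 1995.

[5] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.

[6] G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.

[7] D. Fogaras, B. Rácz, K. Csalogány, T. Sarlós. Towards scaling fully personalized PageRank. Internet Mathematics, 2005.

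[8] J. Gan, Y. Tao. DBSCAN revisited: mis-claim, un-fixability, and approximation. SIGMOD 2015.

[9] L. Greengard, J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.

[10] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput., 2006.

[11] D. Karger, M. Ruhl. Finding nearest neighbors in growth-restricted metrics. STOC 2002.

[12] M. Keller, Y. Pinchover, F. Pogorzelski. Optimal Hardy inequalities for Schrödinger operators on graphs. Comm. Math. Phys., 2018.

[13] I. Koutis, G. Miller, R. Peng. A nearly-$m\log n$ time solver for SDD linear systems. FOCS 2011.

[14] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959.

[15] P. Macgregor, H. Sun. Fast approximation of similarity graphs with kernel density estimation. NeurIPS 2023.

[16] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

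[17] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[18] H. Wang, Z. Wei, J. Gan, Y. Yuan, X. Du, J.-R. Wen. Edge-based local push for Personalized PageRank. PVLDB 15(7), 2022.

[19] D. Zhou, O. Bousquet, T. Lal, J. Weston, B. Schölkopf. Learning with local and global consistency. NIPS 2003.

## A Proofs

### A.1 Proof of Lemma 1

Take nested nets $N_i\supseteq N_{i+1}$. The points of $N_i$ are more than $2^i$ apart, and every point of $V$ is within $2^i$ of $N_i$. The top net has one point. At the bottom level, $16\cdot2^i$ is less than the minimum distance.

Each $u\in N_i$ has a parent in $N_{i+1}$ within distance $2^{i+1}$, which is $u$ itself when $u\in N_{i+1}$. The cell of $u$ consists of its bottom-level descendants. They lie at distance less than $2^{i+1}$ from $u$.

Call $u,v\in N_i$ *near* if $\rho(u,v)\le16\cdot2^i$. The parents of near points are within $20\cdot2^i$, so they are near too. A block is a pair of cells whose centers are not near but have near parents. Nearness persists upwards, which gives item 1.

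The centers of a block are at a distance in $(16\cdot2^i,36\cdot2^i]$. Its pairs are therefore at distances in $(12\cdot2^i,40\cdot2^i)$, which gives item 2. Items 3 and 4 follow by covering the relevant ball with balls of radius $2^{i-1}$ or $2^{j-1}$, each of which contains at most one net point.

We build the nets from the top down. Every point remembers a member of $N_{i+1}$ within distance $2^{i+1}$, and every net point keeps a list of the net points near it. Starting from $N_{i+1}$, a point joins $N_i$ unless a current member is within $2^i$. Its remembered point becomes its parent. Both this test and the new lists involve only children of points near the remembered point, and there are $2^{O(\kappa)}$ of these. Each level thus takes time $2^{O(\kappa)}n$. ∎

### A.2 Proof of Lemma 2

If $q_e=1$, then $\tau_e\ge1$ and the claim is trivial. Otherwise let $w=A_{xy}$, and let $a$ be the cell of $x$ in the block, with $k=|a|\ge q_e\ge2$. By Lemma 1 and monotonicity, every pair inside $a$ has weight at least $w$.

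Let $\bar v$ be the mean of $v$ on $a$, and let $Q=\sum_{u\in a}(v_u-\bar v)^2$. Summing (1) over the pairs inside $a$ gives
$$v^\top Mv\ge w\big[(1-\alpha)kQ+\alpha(k-1)(Q+k\bar v^2)\big]\ge w(k-1)\big[(v_x-\bar v)^2+\alpha k\bar v^2\big].$$
By Cauchy–Schwarz, the last bracket is at least $v_x^2/(1+1/(\alpha k))$. Hence
$$wv_x^2\le\frac2k\Big(1+\frac1{\alpha k}\Big)v^\top Mv\le\frac{\tau_e}4\,v^\top Mv.$$
The same holds for $y$, and $v^\top M_ev\le2w(v_x^2+v_y^2)$. ∎

### A.3 Proof of Theorem 1

If $p_e<1$, then $p_e^0=\tau_e/\varepsilon^2$, and for both endpoints $x$ of $e$,
$$p_e\ge\Lambda\tau_ez(x)/\varepsilon^2.\tag4$$
Lemma 2 then gives $M_e/p_e\preceq(\varepsilon^2/\Lambda)M$. Terms with $p_e=1$ are deterministic and can be split into small pieces. By Fact 2, the approximation fails for a fixed kernel with probability at most $2ne^{-\Lambda/3}$.

Take a union bound over the fewer than $n^2$ kernels $\mathbf 1[\rho\le r]$, where $r$ is a distance occurring in $V$. On these distances, every monotone kernel is a nonnegative combination of threshold kernels. Both $M$ and $\hat M$ are linear in the kernel, so the approximation holds for all monotone kernels. The cost follows from (2) and (3). ∎

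### A.4 Proof of Lemma 3

**(a)** Let $\psi=\ln(1+g/\theta)\ge0$. Since $M'g=e_s$ and $g\ge0$,
$$\psi(s)=\psi^\top M'g\ge(1-\alpha)\sum_eA_{xy}(g_x-g_y)(\psi_x-\psi_y)\ge(1-\alpha)\sum_e\frac{A_{xy}(g_x-g_y)^2}{\theta+g(x_e)}.$$
The second term of (1) contributes at most $\alpha\sum_xd(x)g_x\le\mathbf 1^\top M'g=1$.

**(b)** We may restrict to the connected component of $s$, where $h=\sqrt g$ is positive. The inequality $2v_xv_u\le v_x^2h_u/h_x+v_u^2h_x/h_u$ gives
$$v^\top M'v\ge\sum_xv_x^2\,\frac{(M'h)_x}{h_x}.$$
Use the identity $2h_x(h_x-h_u)=(g_x-g_u)+(h_x-h_u)^2$ and the fact that $M'g\ge0$. They give
$$2h_x(M'h)_x\ge\sum_uA_{xu}\big[(1-\alpha)(h_x-h_u)^2+\alpha g_x\big].$$
If $e=\{x,u\}$ has $x_e=x$, then $E_e$ is at most $4g_x$ times the corresponding summand. Therefore
$$v^\top M'v\ge\frac18\sum_eE_e\,\frac{v(x_e)^2}{g(x_e)^2}.$$
Take $v=y-g$. On the pairs in question, $v(x_e)^2>g(x_e)^2/4$. ∎

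### A.5 Proof of Theorem 2

**Typical sources.** Let $g^0=M^{-1}e_s$. For a degree-distributed source, $\mathbb Eg^0=M^{-1}d/W=\mathbf 1/(\alpha W)$. So with probability at least $0.98$,
$$d(s)\ge\frac W{100n}\qquad\text{and}\qquad\langle t,g^0\rangle\le\frac{100T}{\alpha W}.$$
Fix such a source, and condition on the success of step 1. Then $\hat D$ approximates $D$ within a factor $1\pm\varepsilon$, and $\theta_J$ is within a factor $2$ of $1/(\alpha W)$.

Let $M'=M+K$ and $g=M'^{-1}e_s$, so that $0\le g\le g^0$. We have
$$\|g\|_{M'}^2=g(s)\le\frac1{\alpha d(s)}\le200n\theta_J,\qquad\langle t,g\rangle\le200T\theta_J.\tag5$$

**Convergence.** We claim that with probability at least $0.98$, every $k$ satisfies
$$\|y_k-g\|_{M'}^2\le\varepsilon^2\theta_k.\tag6$$
For $k=0$ this follows from (5). Assume it for $k-1$, and consider the fresh sample of round $k$.

Lemma 2 implies $M_eM^{-1}M_e\preceq\tau_eM_e$. By independence and (4),
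$$\mathbb E\|(\hat M-M)g\|_{M^{-1}}^2\le\sum_{e:\,p_e<1}\frac{\tau_eE_e}{p_e}\le\frac{\varepsilon^2}\Lambda\sum_e\frac{E_e}{z(x_e)}.$$
If $y_{k-1}(x_e)\ge g(x_e)/2$, then $z(x_e)\ge(\theta_k+g(x_e))/(2\theta_k)$. For the other pairs we use $z\ge1$. Lemma 3 bounds the last sum by
$$2\theta_k\big(1+\ln(1+200n)\big)+32\|y_{k-1}-g\|_{M'}^2=O(\theta_k\log n).$$

The exact solution $y_k^*$ satisfies $y_k^*-g=-(\hat M+K)^{-1}(\hat M-M)g$. Theorem 1 gives $\hat M+K\succeq M'/2$, so
$$\|y_k^*-g\|_{M'}\le2\|(\hat M-M)g\|_{M^{-1}}.$$
By Markov's inequality and the choice of $\Lambda$, this is at most $\varepsilon\sqrt{\theta_k}/2$, except with probability $1/(100J)$. By (5), the solver adds at most $\varepsilon\sqrt{\theta_k}/2$. A union bound over the rounds proves (6).

**Error.** Since $\mathbf 1^\top M'g=1$,
$$\|\pi-\alpha Dg\|_1=1-\alpha\langle d,g\rangle=\gamma\langle t,g\rangle\le200\varepsilon.$$
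By Cauchy–Schwarz and $M'\succeq\alpha D$,
$$\|\alpha D(y_J-g)\|_1\le\sqrt{\alpha W}\,\|y_J-g\|_{M'}\le2\varepsilon.$$
Replacing $D$ by $\hat D$ adds $O(\varepsilon)$. Dividing $\varepsilon$ by a constant at the start gives the required error.

**Cost.** We have $M'\succeq\gamma\operatorname{diag}(t)$. As long as (6) holds,
$$\langle t,|y_{k-1}|\rangle\le\langle t,g\rangle+\sqrt{T/\gamma}\,\|y_{k-1}-g\|_{M'}\le200T\theta_J+T\sqrt{2\varepsilon\theta_J\theta_k}=O(T\theta_k).$$
Thus $\langle t,z\rangle=O(T)$. By (3) and Fact 3, each such round takes expected time $2^{O(\kappa)}nL+\tilde O(T)$. We abort if the total time exceeds $100$ times the sum of these bounds, which adds at most $0.01$ to the failure probability. The theorem follows from (2). ∎

### A.6 Proof of Lemma 4

For a fixed radius $r$,
$$\sum_x\frac{|B(x,16r)|}{|B(x,r)|}=\sum_y\ \sum_{x\in B(y,16r)}\frac1{|B(x,r)|}.$$
Cover $B(y,16r)$ with $32^\kappa$ balls of radius $r/2$. Such a ball is contained in $B(x,r)$ for each of its points $x$, so it contributes at most $1$. The total is at most $32^\kappa n$. Outside $O(L)$ values of $i$, all the ratios defining $\Gamma$ equal $1$. ∎

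### A.7 Proof of Theorem 3

**Nearest neighbors.** Let $i_0$ be the lowest level at which $x$ belongs to a block. Then $B(x,R_{i_0})=\{x\}$ and $r_x<4R_{i_0}$. The partners of $x$ at levels $i_0$, $i_0+1$ and $i_0+2$ include its nearest neighbor and lie in $B(x,16R_{i_0})$. There are at most $\Gamma(x)$ of them. By Lemma 4, scanning them for every $x$ takes time $2^{O(\kappa)}nL$.

**Rejection cost.** We show that $c(x)\le2\Gamma(x)$. For $u\ge0$, the set $I_u=\{r:f(r)>u\}$ is an initial interval. Since $h(x,y)\le f(\max(r_x,\rho(x,y)/4))$,
$$d(x)=\int_0^\infty\#\{y\ne x:\rho(x,y)\in I_u\}\,du,$$
$$\sum_{y\ne x}h(x,y)\le\int_0^\infty\mathbf 1[r_x\in I_u]\cdot\#\{y\ne x:\rho(x,y)/4\in I_u\}\,du.$$

Fix $u$ with $r_x\in I_u$. If $I_u$ is unbounded, the two counts agree. Otherwise choose $i$ with $R_i\in I_u$ and $2R_i\notin I_u$. The first count is at least $\max(1,|B(x,R_i)|-1)\ge|B(x,R_i)|/2$. The second is at most $|B(x,8R_i)|$. This proves the claim.

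**Total cost.** Run $N=400n/\varepsilon^2$ walks, and let $N_x$ be the expected number of steps taken from $x$. Switching to the explicit row after failed trials does not change the law of a step. The expected cost at $x$ is $O(N_x+\min(n,N_xc(x)))$. By Cauchy–Schwarz and Lemma 4,
$$\sum_x\min(n,N_xc(x))\le\sum_x\sqrt{nN_xc(x)}\le\sqrt{n\cdot\frac N\alpha\cdot\sum_xc(x)}\le\frac{2^{O(\kappa)}\sqrt L\,n^{3/2}}{\varepsilon\sqrt\alpha}.$$
The term $\sum_xN_x\le N/\alpha$ is dominated because $\alpha\varepsilon^2n\ge1$. Fact 1 and Markov's inequality, applied to the error and to the time, finish the proof. ∎

### A.8 Proof of Theorem 4

Rescale distances so that $f(r)=e^{-r^2}$, and compute all $r_x$ as in A.7. We construct a majorant with $c(x)\le2^{O(\kappa)}$ for every $x$. Consider $x\in a$ and a block $a\times b$ of level $i$, and write $R=R_i$. Use the first case that applies.

**Case 1: $R\le2r_x$.** Set $h(x,y)=A_{xy}$ and store these values. Since $R<8R_{i_0}$, these pairs are among those scanned in A.7.

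**Case 2: $R<\sqrt\kappa$.** Set $h(x,y)=e^{-R^2}$. This is at most $e^{16\kappa}A_{xy}$.

**Case 3: $|b|\le e^{R^2/2}$.** Again set $h(x,y)=e^{-R^2}$. Since $R>2r_x$,
$$\sum_{y\in b}h(x,y)\le e^{-R^2/2}\le e^{-r_x^2}e^{-R^2/4}\le d(x)\,e^{-R^2/4}.$$
Here $R\ge1$, and $x$ has $2^{O(\kappa)}$ blocks per level. So all blocks of this kind together contribute $2^{O(\kappa)}d(x)$.

**Case 4: $|b|>e^{R^2/2}$.** Choose $j$ with $\kappa/(2R)<R_j\le\kappa/R$. Since $R\ge\sqrt\kappa$, we have $j\le i$. Split $a$ and $b$ into their level-$j$ cells. By Lemma 1 and the inequality $u\le e^u$, the number of pairs of subcells is at most
$$(8R^2/\kappa)^{2\kappa}=32^{2\kappa}\big(R^2/(4\kappa)\big)^{2\kappa}\le32^{2\kappa}e^{R^2/2}\le32^{2\kappa}|b|.$$

For two subcells whose centers are at distance $\rho_0$, let $\ell=\max(R,\rho_0-2\kappa/R)$. Set $h=e^{-\ell^2}$ on their product. Each pair in the product has $0\le\rho(x,y)-\ell\le4\kappa/R$ and $\rho(x,y)+\ell<8R$. Hence $A_{xy}\le h(x,y)\le e^{32\kappa}A_{xy}$.

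Each subcell of $a$ gets one alias table over the subcells of $b$, shared by all its points. The whole block is processed in time $2^{O(\kappa)}(|a|+|b|)$.

Finally, give each $x$ an alias table over its blocks, so that a trial takes constant time. The four cases give $c(x)\le2^{O(\kappa)}$. Lemmas 1 and 4 bound the construction time, and Fact 1 gives the SSPPR bound. ∎

### A.9 Proof of Lemma 5

Use distance $2^h$ for the choice $w_h^+$ and distance $2^h+1$ for the choice $w_h^-$. The weights are then a nonincreasing function of the distance.

The base values $2^h$ form an ultrametric, and all nonzero distances are at least $2$. Adding $0$ or $1$ therefore preserves the triangle inequality.

A ball of radius $r\ge4$ lies in a subtree of height $\lfloor\log_2r\rfloor$. The four subtrees two levels lower have diameter at most $r/4+1\le r/2$. Smaller balls contain at most two points. Thus $\kappa\le2$. ∎

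### A.10 Proof of Lemma 6

The Kullback–Leibler divergence between the two laws of a bit is at most $3p\delta^2$ in either direction. Let $Q_j$ be the number of bits read in pair $j$. By the chain rule, the transcript laws under the two choices for pair $j$ have divergence at most $6p\delta^2\,\mathbb EQ_j$.

By Pinsker's and Jensen's inequalities, the expected fraction of correct answers is at most $1/2+O(\sqrt c)$. This is at most $0.51$ for small $c$. Markov's inequality then gives probability at most $0.51/0.9<0.6$. ∎

### A.11 Proof of Theorem 5

We give three constructions. Each uses the bits of Lemma 6 as hidden edges and assigns an output set of nodes to each set of bits. The output sets are disjoint. We show that, with probability $1-o(1)$,

> $(*)$ in every pair, the favored output set has at least $c_1\delta/G$ more PPR mass than the other,

where $c_1>0$ is an absolute constant.

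Take $\delta=10\varepsilon/c_1$. An estimate with $\ell_1$-error $\varepsilon$ then orders at least $90\%$ of the pairs correctly. By Lemma 6, computing it requires $\Omega(G/(p\delta^2))$ queries.

In the first two constructions, a set $Z$ holds at least $98\%$ of the total degree, and the degrees in $Z$ do not depend on the bits. We may therefore draw the source from $Z$ by degree, independently of the bits. This loses at most $0.02$ in success probability. In these constructions we write $x=D^{-1}\pi$ and $S=\sum_vx(v)$. All concentration claims below follow from Chernoff bounds and the assumed range of $T_1$ or $T_2$.

**The term $n/\varepsilon^2$.** Let $U$ and $Y$ each have size $k=2\lfloor n/200\rfloor$, and let $Z$ contain the other nodes. All weights are $1$, except that the pairs in $U\times Y$ have hidden weights in $\{0,1\}$. Lemma 5 applies, with $Y$ on one side of the root and $U\cup Z$ on the other.

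Pair up the nodes of $Y$. Each is an output set, and its bits are its pairs with $U$. Let $p=1/3$.

Let $\mu(v)$ count the nonneighbors of $v$. With probability $1-o(1)$, these counts differ by at most $\delta k$ within $U$ and within $Y$. Also, each favored node $v^+$ has at least $0.3\delta k$ fewer nonneighbors than its partner $v^-$.

Let $\Sigma(v)$ be the sum of $x$ over the nonneighbors of $v$, excluding $v$. For $v\ne s$,
$$(n-\alpha-\mu(v))\,x(v)=(1-\alpha)(S-\Sigma(v)).$$
With $X=S/(0.98n)$, this gives $0.47X\le x(v)\le X$.

Let $\omega$ be the larger of the oscillations of $x$ on $U$ and on $Y$. Subtracting the equations of two nodes on the same side gives $0.98n\,\omega\le k\omega+2\delta kX$. Hence $\omega\le0.021\delta X$. Since $\pi(v)=(1-\alpha)(S-x(v)-\Sigma(v))$,
$$\pi(v^+)-\pi(v^-)\ge\tfrac12\big(0.3\delta k\cdot0.47X-(k+1)\omega\big)=\Omega(\delta S).$$
As $S\ge1/n$, this proves $(*)$. The resulting lower bound is $\Omega(n/\varepsilon^2)$.

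**The term $n/(\varepsilon\sqrt\alpha)$.** We may assume $\alpha\le\varepsilon^2$, since otherwise the first term dominates. Set
$$\beta=\frac\alpha{1-\alpha},\qquad p=\beta,\qquad q=\Big\lceil\frac{\log n}{\delta\sqrt\beta}\Big\rceil,\qquad G=\Big\lfloor\frac n{400q}\Big\rfloor.$$
Create $2G$ units, grouped into $G$ pairs. Unit $j$ consists of two groups $U_j$ and $Y_j$ of size $q$, and its output set is $Y_j$. Let $F$ be the union of the units. Divide the remaining set $Z$ into groups of sizes between $q$ and $2q$.

Give every pair the base weight $\beta q/n$, except that pairs between $Z$ and any $Y_j$ get weight $0$. Add $1$ to every pair within a group. Add a hidden bit to every pair in $U_j\times Y_j$. Lemma 5 applies, with groups and units as subtrees and with the root separating $Z$ from $F$.

Let $\lambda_j\beta q^2$ be the number of hidden edges in unit $j$. With probability $1-o(1)$, every $\lambda_j$ is within $o(\delta)$ of its mean, which is $1$ or $1+\delta$. Also, every node has $O(\beta q+\log n)$ hidden edges. Let $\eta=\beta+(\log n)/q=O(\delta\varepsilon)$. Then $d(v)=q(1+O(\eta))$ on $F$.

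Put $\xi=S/n$, $\xi'=\sum_{v\in F}x(v)/n$ and $\phi=|F|/n\le1/100$. Every $v\in F$ satisfies
$$\beta d(v)x(v)=\sum_uA_{vu}(x(u)-x(v)).\tag7$$
The base weights contribute $\beta q(\xi-x(v))$ to the right side if $v\in U_j$, and $\beta q(\xi'-\phi x(v))$ if $v\in Y_j$. Applying (7) at a maximizer of $x$ on $F$ shows that $x\le2\xi$ on $F$. Hence $\xi'\le\xi/50$.

Let $a_j$ and $b_j$ be the means of $x$ on $U_j$ and $Y_j$. In (7), the added weights within the group contribute $q$ times the difference between the group mean and $x(v)$. All other terms are $O(\eta q\xi)$. So $x(v)$ is within $O(\eta\xi)$ of its group mean.

Averaging (7) over each group and dividing by $\beta q$ gives
$$(2+\lambda_j)a_j-\lambda_jb_j=\xi+O(\eta\xi),\qquad(1+\phi+\lambda_j)b_j-\lambda_ja_j=\xi'+O(\eta\xi).$$
Therefore
$$b_j=\frac{\lambda_j\xi+(2+\lambda_j)\xi'}{2(1+\phi)+\lambda_j(3+\phi)}+O(\eta\xi).$$

The derivative of this fraction in $\lambda_j$ has numerator $2(1+\phi)\xi-4\xi'\ge\xi$, and its denominator is $\Theta(1)$. For small $\varepsilon_0$, a favored unit thus exceeds its partner in $b_j$ by $\Omega(\delta\xi)$. We have $\pi(Y_j)=q^2(b_j+O(\eta\xi))$ and $\xi\ge1/(3qn)$, so $(*)$ holds. The lower bound is
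$$\Omega\Big(\frac G{\beta\delta^2}\Big)=\Omega\Big(\frac n{\varepsilon\sqrt\alpha\,\log n}\Big).$$
This completes part 1.

**Arbitrary sources.** Set
$$k=\Big\lceil\frac{\sqrt{n/\alpha}\,\log n}\delta\Big\rceil=o(n),\qquad p=\frac{\alpha k}n,\qquad G=\lfloor n/5\rfloor.$$
The left side consists of the source $s$ and a set $U$ of $k$ nodes. The right side contains all other nodes, including $2G$ disjoint two-node *traps*. The traps are the output sets and are grouped into $G$ pairs.

The edge inside a trap has weight $n^4/\alpha$. All other pairs on the same side have weight $1$. Pairs between $U$ and the first node of a trap have hidden weights in $\{0,1\}$, and all other crossing pairs have weight $0$. Lemma 5 applies, with the traps as the only pairs at height $1$.

With probability $1-o(1)$, the following hold:

- every trap has a number of hidden edges within a factor $1\pm o(\delta)$ of its mean;
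- every $u\in U$ has $\Theta(\alpha k)$ hidden edges;
- the degrees in $U$ agree within a factor $1\pm o(\delta)$.

Let $g$ solve $M_{\mathrm{left}}\,g=e_s$, where $M_{\mathrm{left}}$ is the principal submatrix on the left side. Let $S_0=\sum_vg(v)$. For $u\in U$,
$$g(u)=\frac{(1-\alpha)S_0}{d(u)+1-\alpha},$$
so these values agree within a factor $1\pm o(\delta)$.

The walk first leaves the left side through a given edge at $u$ with probability $(1-\alpha)g(u)$. Its total probability of leaving is therefore $\Theta(\alpha k)\sum_{u\in U}g(u)$. Its probability of stopping before it leaves is $\alpha+\Theta(\alpha k)\sum_{u\in U}g(u)$. These two probabilities sum to $1$ and $\alpha\le1/2$, so the walk leaves with probability $\Theta(1)$.

A walk that enters a trap escapes before stopping with probability at most $n^{-3}$. Each trap thus has PPR mass $\Theta(1/G)$, proportional to its number of hidden edges up to a factor $1\pm o(\delta)$. This proves $(*)$, and the lower bound is
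$$\Omega\Big(\frac G{p\delta^2}\Big)=\Omega\Big(\frac{n^{3/2}}{\varepsilon\sqrt\alpha\,\log n}\Big).\qquad∎$$
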